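# Weight Balancing Learns the Effective Number of Samples: Near-Optimality for Two-Layer ReLU Networks on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight balancing trains a network with cross entropy and weight decay, and then retrains the last layer with a class-balanced loss. Its success on long-tailed data has been attributed to implicit multiplicative logit adjustment, but this leaves open how accurate the method is. We analyze both stages for a bias-free two-layer ReLU network trained to near-global optimality. We assume nearly orthogonal classes, non-negative within-class correlations that admit a positive weighting, and weight decay that is small enough in the first stage and large enough in the second.

We prove that the first stage stores an effective number of samples in each feature norm, and that the second stage cancels this number from the logits. Now let the data be Gaussian, with dimension exceeding the sample size by a polynomial factor in the number of classes $C$ and an imbalance parameter. Then, up to vanishing terms, weight balancing is within $2^{-C}$ of the minimax accuracy and within $O(1/\sqrt{\log C})$ of the Bayes accuracy, without knowing the correlations. On some such mixtures its balanced accuracy is near $1$, while every multiplicative adjustment of the first-stage logits has balanced accuracy near $0$.

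## 1 Introduction

In long-tailed recognition (LTR), a few head classes supply most of the training data, yet all classes count equally at test time. Most remedies correct for the number of samples in each class, by reweighting the loss (Cui et al., 2019) or by logit adjustment (LA) (Kim & Kim, 2020; Menon et al., 2021). This number can be misleading. A thousand frames of one video carry less information than a thousand unrelated photographs.

Weight balancing (WB) (Alshammari et al., 2022) is a strong and simple baseline. It first trains the whole network with cross entropy (CE) and weight decay (WD). It then retrains the classifier with the class-balanced loss (CB) and WD.

Hasegawa & Sato (2024) asked why this works. They observed that the first stage gives tail classes longer features, and they showed that the second stage approximately copies the mean features into the classifier. They concluded that WB acts as multiplicative LA, which can therefore replace the second stage. Their account explains the direction of the correction. It does not determine whether the correction has the right size, or whether another method could do better.

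**Contribution.** We answer these questions for bias-free two-layer ReLU networks. The classes are nearly orthogonal, and samples within a class may be correlated (Assumptions 1 and 2). The first stage reaches a near-global minimum (Assumption 3), and the error parameter $\theta$ in (4) is small.

- **First stage.** The mean feature of class $k$ has norm nearly proportional to $\nu_k^{-1/4}$, where $\nu_k$ is an effective number of samples (Theorem 1 in Sec. 4.2).
- **Second stage.** The number $\nu_k$ cancels, and all class scores have nearly the same scale (Theorem 2 in Sec. 5.1).
- **Optimality.** On sufficiently high-dimensional Gaussian data, WB is nearly optimal among all learning rules, including those that are told the correlations (Theorems 3 and 4 in Sec. 5.2).
- **Separation from LA.** In the same model, WB can succeed where every positive rescaling of the first-stage logits fails, even with independent noise. With correlated samples, it can also succeed where any given frequency-based additive LA fails (Theorem 5 and Corollary 1 in Sec. 5.3).

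## 2 Related Work

Papyan et al. (2020) described neural collapse, and Thrampoulidis et al. (2022) extended its geometry to imbalanced classes. For free non-negative features, Dang et al. (2024) found all minimizers of CE with WD. The class means are orthogonal, with norms proportional to $N_k^{-1/4}$ up to logarithms, where $N_k$ is the class size. Models with free features have no inputs, so they do not define a test accuracy.

Min et al. (2025), building on Phuong & Lampert (2021), showed that gradient flow on orthogonally separable data assigns neurons to single classes. The feature scales are then set by one-class margins, which equal $\nu_k^{-1/2}$ in our notation. The limiting geometry in Theorem 1 is thus the one found by Dang et al. and Min et al. Our addition is its quantitative stability at positive WD, for approximate minimizers, and with inter-class inner products of either sign. We need this stability to evaluate WB on new inputs.

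Hasegawa & Sato (2025) justified multiplicative LA by optimizing a Rademacher bound under neural collapse. For linear classifiers on Gaussian mixtures, Kini et al. (2021), Lyu et al. (2025) and Mor & Carmon (2025) analyzed explicitly tuned margins and offsets. The parameter $\xi_k$ of Mor & Carmon is $1/\nu_k$ for independent noise. Stromberg et al. (2025) optimized loss weights for last-layer retraining on fixed Gaussian features. We know of no earlier result that follows WB from feature learning to test accuracy and compares it with all learning rules.

Cui et al. (2019) introduced an effective number of samples to LTR as a parametric function of the class size. Ma et al. (2023) measured imbalance from features instead. The quantity that arises here is the magnitude of a similarity matrix (Solow & Polasky, 1994; Leinster, 2013). For equal correlations it is the effective sample size of Kish (1965).

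## 3 Preliminaries

There are $C\ge2$ classes with index sets $I_k$ and sizes $N_1\ge\dots\ge N_C\ge1$. Their sum is $N$, their harmonic mean is $\overline N$, and the imbalance factor is $\rho=N_1/N_C$. The inputs $x_i\in\mathbb R^p$ have labels $y_i$ and form the columns of $X$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants only.

Let $\sigma(t)=\max(t,0)$. The features and logits are
$$g(x)=\sigma(Vx),\qquad f(x)=W^\top g(x),\qquad V\in\mathbb R^{d\times p},\quad W\in\mathbb R^{d\times C}.$$
The mean features are $\mu_k=N_k^{-1}\sum_{i\in I_k}g(x_i)$, and $\mu=C^{-1}\sum_k\mu_k$.

**Weight Balancing.** Let $\ell$ denote CE. The first stage minimizes
$$F_1(V,W)=\sum_i\ell(f(x_i),y_i)+\frac{\lambda_1}2\left(\|V\|_F^2+\|W\|_F^2\right).\tag{1}$$
The second stage freezes $V$ and minimizes
$$F_2(W')=\sum_i\frac1{N_{y_i}}\ell\left(W'^\top g(x_i),y_i\right)+\frac{\lambda_2}2\|W'\|_F^2.\tag{2}$$
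WB predicts $\arg\max_k w_k'^\top g(x)$, where $w'_k$ is the $k$th column of $W'$. Ties may be broken arbitrarily.

A coefficient $\lambda$ in the normalization of Hasegawa & Sato (2024) corresponds to $\lambda_1=N\lambda$ in the first stage and $\lambda_2=N\lambda/\overline N$ in the second. As in their analysis, MaxNorm is omitted.

**Logit Adjustment.** We consider post-hoc rules of the form
$$x\mapsto\arg\max_k\ \phi_k\big(\gamma_kf_k(x)\big),\qquad \gamma_k>0,\quad\phi_k\text{ strictly increasing}.\tag{3}$$
Taking $\phi_k(t)=t$ gives multiplicative LA, including the weight normalizations of Kang et al. (2020). Taking $\gamma_k=1$ and $\phi_k(t)=t-\tau\log N_k$ gives additive LA.

**Effective Number of Samples.** A matrix $\Sigma_k\in\mathbb R^{N_k\times N_k}$ describes the redundancy within class $k$. Let $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_C)$.

**Assumption 1.** *Each $\Sigma_k$ is positive semidefinite, with unit diagonal and non-negative entries. It has a positive weighting, that is, a vector $(\omega_i)_{i\in I_k}$ with positive entries such that $\Sigma_k\omega=\mathbf 1$.*

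The *effective number of samples* and the *prototype* of class $k$ are
$$\nu_k=\sum_{i\in I_k}\omega_i,\qquad m_k=\nu_k^{-1/2}\sum_{i\in I_k}\omega_ix_i .$$
The number $\nu_k$ does not depend on the choice of weighting, and $1\le\nu_k\le N_k$. It equals $\mathbf1^\top\Sigma_k^{-1}\mathbf1$ when $\Sigma_k$ is invertible. The following examples satisfy Assumption 1.

| Samples of class $k$ | $\nu_k$ |
|---|---|
| Common correlation $s\in[0,1]$ | $N_k/(1+(N_k-1)s)$ |
| $n$ uncorrelated samples, each repeated any number of times | $n$ |
| A sequence with correlations $s^{\lvert i-j\rvert}$, $s\in[0,1)$ | $(N_k(1-s)+2s)/(1+s)$ |

Our bounds use two further parameters,
$$\chi=\max_k\max_{i\in I_k}\frac{\nu_k}{N_k\omega_i}\ge1,\qquad \Lambda=\nu_{\max}\max_k\frac{\|\Sigma_k\|_{\rm op}}{N_k}.$$
Since $N_k=\|\Sigma_k\omega\|^2\le\|\Sigma_k\|_{\rm op}\nu_k$, we have $\nu_{\max}/\nu_{\min}\le\Lambda\le N_1$. If each class has a common correlation, then $\chi=1$ and $\Lambda=\nu_{\max}/\nu_{\min}$.

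## 4 What the first training stage learns

### 4.1 Settings

The results of Secs. 4.2 and 5.1 are deterministic. All proofs are in Appendix A.

**Assumption 2.** *For some $\varepsilon\in[0,1)$, we have $(1-\varepsilon)^2\Sigma\preceq X^\top X\preceq(1+\varepsilon)^2\Sigma$.*

**Assumption 3.** *We have $d\ge C$, $0<\lambda_1<1/2$ and $\lambda_2>0$. The first stage returns any $(V,W)$ with $F_1(V,W)\le(1+\varepsilon^2)\min F_1$. The second stage returns the minimizer of $F_2$.*

Put $\kappa=\sqrt{C/(C-1)}$, and define the margin level $T$ and the error parameter $\theta$ by
$$T=\frac1\kappa\log\frac{C-1}{2\lambda_1},\qquad \theta=\frac{\chi\log(2eN_1)}T+\frac{T\sqrt{N_1}}{\lambda_2}+C^2\sqrt\Lambda\,\varepsilon.\tag{4}$$
The first term of $\theta$ is small when $\lambda_1$ is small or $C$ is large. Throughout, $\theta_0>0$ is a sufficiently small absolute constant.

A test input is dominated by noise of large norm, so a uniform bound on the unit sphere would be too weak for our purposes. We measure a function $\varphi:\mathbb R^p\to\mathbb R$ by its *envelope norm*
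$$\|\varphi\|_{\rm env}=\inf\Big\{\sum_l\|n_l\|\ :\ |\varphi(x)|\le\sum_l|n_l^\top x|\ \text{ for all }x\Big\},$$
where the infimum is over finite families of vectors. This norm bounds the response to Gaussian noise independently of $p$.

### 4.2 WD stores the effective number in the feature norms

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\theta\le\theta_0$. Then, for all $j\ne k$,*
$$\|\mu_k\|^2=(1+O(\theta))\frac T{\sqrt{\nu_k}},\qquad\cos(\mu_j,\mu_k)=O(\theta).\tag{5}$$
*Moreover, there are orthonormal $u_1,\dots,u_C$ with $u_j^\top m_k=\mathbb 1\{j=k\}+O(\theta)$ for all $j,k$, such that the functions $\sigma_k(x)=\sigma(u_k^\top x)$ satisfy*
$$\Big\|\frac{f_k}{\kappa T}-\Big(\sqrt{\nu_k}\,\sigma_k-\frac1C\sum_j\sqrt{\nu_j}\,\sigma_j\Big)\Big\|_{\rm env}\lesssim\theta\sqrt{\nu_{\max}}.\tag{6}$$

Equation (5) establishes, in this setting, two observations of Hasegawa & Sato (2024): low inter-class cosine similarity and long tail features. It also shows that the relevant size of a class is $\nu_k$.

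Equation (6) exposes two defects of the first-stage classifier. The response of class $k$ is amplified by $\sqrt{\nu_k}$. In addition, the amplified responses of the head classes are subtracted from every logit.

## 5 What the second training stage achieves

### 5.1 WD and CB cancel the effective number

Define $S_k(x)=(\lambda_2w'_k+\mu)^\top g(x)/T$. The shift and the scale are common to all classes, so WB predicts $\arg\max_kS_k(x)$.

**Theorem 2.** *Under the assumptions of Theorem 1, and with the same vectors $u_k$,*
$$\|S_k-\sigma_k\|_{\rm env}\lesssim\theta\qquad\text{for all }k.$$
*The same bound holds with $\mu_k^\top g/T$ in place of $S_k$.*

The mechanism is easiest to see with one neuron per class. WD makes the incoming and outgoing weights of the neuron equally long, say of length $c$. Its activation on its own class is about $c/\sqrt{\nu_k}$, so reaching margin $T$ requires $c^2\approx T\sqrt{\nu_k}$. The second stage replaces the outgoing weight by the mean activation. The new score then has scale $c\cdot c/\sqrt{\nu_k}\approx T$. Equal margins have become equal norms.

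### 5.2 WB is nearly optimal on high-dimensional Gaussian data

**Gaussian model.** Let $\Sigma$ satisfy Assumption 1, and let the rows of $X$ be independent $\mathcal N(0,\Sigma/p)$. A test input of class $k$ extends each row by one jointly Gaussian coordinate of variance $1/p$. This coordinate has correlation $s_k\in[0,\nu_k^{-1/2})$ with the training samples of class $k$, and correlation zero with the others. Equivalently,
$$x=\frac{\delta_km_k+z}{\sqrt{p+\delta_k^2}},\qquad\delta_k^2=\frac{p\,s_k^2\nu_k}{1-s_k^2\nu_k},\tag{7}$$
where $z\sim\mathcal N(0,I_p)$ is independent of $X$. An *instance* is specified by $\Sigma$ and the signal-to-noise ratios $\delta_1,\dots,\delta_C\ge0$.

The model contains the ordinary Gaussian mixture. There, every sample is $\sqrt s$ times its class center plus $\sqrt{1-s}$ times noise, and all centers and noises are independent $\mathcal N(0,I_p/p)$. This gives $\Sigma_k=s\mathbf1\mathbf1^\top+(1-s)I$ and $s_k=s$. The model also allows class-dependent $s$, and noise correlated as in the table above.

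Let $\mathrm{Acc}_k$ be the accuracy on class $k$, averaged over $X$ and $x$. The balanced accuracy is $\mathrm{Acc}=C^{-1}\sum_k\mathrm{Acc}_k$. In the Gaussian model we always set
$$\varepsilon=\frac{\sqrt N+\sqrt{\log p}}{\sqrt p}.$$
The last term of $\theta$ is therefore small when $p\gg C^4\Lambda(N+\log p)$. For independent standard normal $Z_1,\dots,Z_C$, define
$$\mathcal P_C(\delta)=\Pr\Big(\delta+Z_1>\max_{j\ge2}Z_j\Big).$$

**Theorem 3.** *In the Gaussian model, suppose that Assumption 3 holds and $\theta\le\theta_0$. Then WB satisfies, for every class $k$,*
$$\mathrm{Acc}_k\ge\mathcal P_C(\delta_k)-2^{-C}-O\Big(\theta\sqrt{\log(C/\theta)}\Big).$$

The leading term depends only on $C$ and $\delta_k$, so large head classes do not reduce it for a tail class. The term $2^{-C}$ covers the event that all the rectifiers $\sigma_k$ vanish.

The next theorem gives the converse. A *learner* is any measurable, possibly randomized, rule that predicts a label from the training set and $x$.

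**Theorem 4.** *In the Gaussian model with $\varepsilon\le\theta_0$, fix $\Sigma$, a list $\delta_1,\dots,\delta_C$, and a learner, which may depend on both. Let $\overline{\mathcal P}=C^{-1}\sum_k\mathcal P_C(\delta_k)$.*

*(a) On some instance obtained by keeping $\Sigma$ and permuting the list, the learner has*
$$\mathrm{Acc}\le\overline{\mathcal P}+O\big(\varepsilon\log(C/\varepsilon)\big).$$

*(b) On the given instance itself, the learner has*
$$\mathrm{Acc}\le\overline{\mathcal P}+O\big(1/\sqrt{\log C}\big)+O\big(\varepsilon\log(C/\varepsilon)\big).$$

Apply (a) to a constant list. Over the instances with given $\Sigma$ and all $\delta_k\ge\delta$, no learner can guarantee a balanced or worst-class accuracy above $\mathcal P_C(\delta)+o(1)$. Hence, for each fixed $C$, **WB is minimax optimal up to $2^{-C}+o(1)$ as $\theta\to0$.** By (b), it is also within $O(1/\sqrt{\log C})+o(1)$ of the Bayes rule of every individual instance. WB is given neither $\Sigma$ nor the $\delta_k$.

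With many classes, the WD coefficients can stay fixed. Keep $N_1$ and $\chi$ bounded, fix any $\lambda_1<1/2$, and fix any $\lambda>0$ with $\lambda_2=\lambda N/\overline N\ge\lambda C$. If $C\to\infty$ and $p/(NC^4\log C)\to\infty$, all error terms in Theorems 3 and 4 vanish. WB is then asymptotically Bayes optimal.

### 5.3 Can LA replace the second stage?

Rescaling logits can undo the factor $\sqrt{\nu_k}$ in (6). It cannot undo the subtracted average, which may make every tail logit negative.

**Theorem 5.** *In the Gaussian model, suppose that Assumption 3 holds and $\theta\sqrt\Lambda\le\theta_0$. Let $\mathcal H$ be a set of $H$ classes with $1\le H\le C/2$. Suppose that, for some $\delta\ge0$ and all $j\in\mathcal H$ and $k\notin\mathcal H$,*
$$\delta_k\le\delta,\qquad\sqrt{\nu_j/\nu_k}\ge\frac{20C}H\Big(\delta+2\sqrt{\log C}\Big).$$
*Then every rule (3) with $\min_{j\in\mathcal H}\phi_j(0)\ge\max_{k\notin\mathcal H}\phi_k(0)$ has*
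$$\mathrm{Acc}\le\frac{H+3}C+e^{-H/25}.$$
*The $\gamma_k$ and $\phi_k$ may depend on the training set and on the instance.*

**Corollary 1.** *Fix $\eta>0$, let $C$ be large enough, and put $\rho_0=6400\log^3C$. Fix class sizes as in (a) or (b). Under Assumption 3, take $\lambda_1$ small enough, and then $\lambda_2$ and $p$ large enough.*

*(a) Let $\lceil C/\log C\rceil$ classes have size $\lceil2\rho_0\rceil n$, and let the others have size $n$. There is an ordinary Gaussian mixture on which WB has $\mathrm{Acc}\ge1-\eta$ and every multiplicative LA has $\mathrm{Acc}\le\eta$.*

*(b) Let $N_C\ge\rho_0$, and let the $\phi_k$ depend only on the class sizes, $p$ and the hyperparameters. There is an instance on which WB has $\mathrm{Acc}\ge1-\eta$ and rule (3) has $\mathrm{Acc}\le\eta$ for every choice of the $\gamma_k$.*

Part (a) marks a limit of the identification of WB with multiplicative LA. That identification requires the first-stage classifier vectors to be aligned with the mean features, and the subtracted average in (6) breaks this alignment for tail classes. Part (b) shows that class frequencies need not contain the information required for the correction.

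The second optimization can still be skipped. By Theorem 2, the rule $\arg\max_k\mu_k^\top g(x)$ has the same guarantee as in Theorem 3.

## 6 Conclusion

For bias-free two-layer ReLU networks on nearly orthogonal classes, and for small $\theta$, WB measures the effective number of samples in its first stage and cancels it in its second. In the high-dimensional Gaussian model this correction is nearly optimal, and multiplicative or frequency-based LA of the first-stage logits cannot always reproduce it.

The analysis has limitations. It assumes near-global optimality and does not prove that SGD reaches it. It excludes biases, batch normalization and deeper networks. The dimension requirement is large, and the first term of $\theta$ decays only logarithmically. Theorem 5 concerns the network trained by (1), so it does not cover the fixed-classifier method of Hasegawa & Sato (2024). We report no experiments. Whether batch normalization preserves the adaptation to $\nu_k$ is a natural next question.

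## A Appendix: Proofs

### A.1 Tools

We use two standard Gaussian inequalities.

First, a $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $KL$ with probability at most $e^{-L^2/2}$ (Boucheron et al., 2013, Theorem 5.6). Apply this to $z\mapsto\sum_l|n_l^\top z|$, whose mean and Lipschitz constant are at most $\sum_l\|n_l\|$. For fixed $\varphi$ and $m$, we get
$$\Pr\Big(|\varphi(m+z)|>\|\varphi\|_{\rm env}(\|m\|+1+L)\Big)\le e^{-L^2/2}.\tag{8}$$

Second, for $p\ge N$, all singular values of a standard Gaussian $p\times N$ matrix lie within $\sqrt N+L$ of $\sqrt p$ with probability at least $1-2e^{-L^2/2}$ (Davidson & Szarek, 2001). Take $L=\sqrt{\log p}$. In the Gaussian model, Assumption 2 then fails with probability at most $2/\sqrt p\le2\varepsilon$.

Since $\sigma$ is 1-Lipschitz and $\sigma(0)=0$, Cauchy–Schwarz also gives
$$\|c^\top\sigma(U\,\cdot)-c'^\top\sigma(U'\,\cdot)\|_{\rm env}\le\|c-c'\|\,\|U\|_F+\|c'\|\,\|U-U'\|_F.\tag{9}$$

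**Reference inputs.** Under Assumption 2, the map $\Sigma^{1/2}c\mapsto Xc$ is well defined on the range of $\Sigma$, and its singular values lie in $[1-\varepsilon,1+\varepsilon]$. By polar decomposition it is an isometric embedding followed by a symmetric matrix $A$ with $\|A-I\|_{\rm op}\le\varepsilon$. Here $A$ is the identity on the orthogonal complement of the range of $X$.

The vectors $\tilde x_i=A^{-1}x_i$ therefore have Gram matrix exactly $\Sigma$. Their class spans $E_1,\dots,E_C$ are mutually orthogonal. The vector $\tilde m_k=A^{-1}m_k\in E_k$ satisfies
$$\|\tilde m_k\|=1,\qquad\|m_k-\tilde m_k\|\le\varepsilon,\qquad\tilde m_k^\top\tilde x_i=\nu_k^{-1/2}\quad(i\in I_k).\tag{10}$$

### A.2 Proof of Theorem 1

We solve a convex problem for each class and combine the multipliers into a dual certificate for the whole network. This use of duality follows the convex view of two-layer networks (Pilanci & Ergen, 2020).

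Put $B=\log(2eN_1)$, so that $1\le B\le\chi B\le\theta T$. Define
$$\psi(t)=\log\big(1+(C-1)e^{-\kappa t}\big),\qquad G_k(b)=\sum_{i\in I_k}\psi(b^\top\tilde x_i)+\lambda_1\|b\|.$$
The function $G_k$ is convex and coercive. Let $b_k$ be a minimizer, and for $i\in I_k$ put
$$\beta_k=\|b_k\|,\qquad t_i=b_k^\top\tilde x_i,\qquad\alpha_i=-\psi'(t_i)/\lambda_1>0,\qquad u_k=\sum_{i\in I_k}\alpha_i\tilde x_i\in E_k.$$
Let $\bar t_k$ be the mean of the $t_i$ over $I_k$.

**Lemma 1.** *For every $k$ and $i\in I_k$, the following hold.*

1. *$t_i\ge T$, $\ u_k=b_k/\beta_k$, and $\psi''(t_i)\ge\lambda_1\alpha_i/2$.*
2. *$T\sqrt{\nu_k}\le\beta_k\le G_k(b_k)/\lambda_1\le(1+\theta)T\sqrt{\nu_k}$.*
3. *$T\le\bar t_k\le(1+\theta)T$, $\ u_k^\top\tilde m_k\ge1-\theta$, and $\sum_{i\in I_k}\alpha_i\le\sqrt{\nu_k}$.*

*Proof.* By optimality, $u_k$ is a subgradient of the norm at $b_k$, so $\|u_k\|\le1$. Since $\Sigma_k$ has non-negative entries and unit diagonal, $\alpha_i^2\le\|u_k\|^2\le1$.

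Write $\zeta_i=(C-1)e^{-\kappa t_i}$. Then $\kappa\zeta_i/(1+\zeta_i)=\lambda_1\alpha_i\le\lambda_1<1/2$, so $\zeta_i\le2\lambda_1<1$. This says that $t_i\ge T>0$. Hence $b_k\ne0$ and $u_k=b_k/\beta_k$. Also $\psi''(t_i)=\kappa\lambda_1\alpha_i/(1+\zeta_i)\ge\lambda_1\alpha_i/2$.

For $b=(T+B-1)\sqrt{\nu_k}\,\tilde m_k$, each loss term is at most $\lambda_1/N_1$ by (10). Thus $G_k(b_k)\le\lambda_1(T+B)\sqrt{\nu_k}$, and
$$T\le\frac1{\nu_k}\sum_{i\in I_k}\omega_it_i=\frac{b_k^\top\tilde m_k}{\sqrt{\nu_k}}\le\frac{\beta_k}{\sqrt{\nu_k}}\le T+B.$$
This proves item 2 and gives $u_k^\top\tilde m_k\ge T/(T+B)\ge1-\theta$.

Because $t_i\ge T$ and $1/N_k\le\chi\omega_i/\nu_k$, the same display gives $\bar t_k-T\le\chi B\le\theta T$. Finally, $\sum_{i\in I_k}\alpha_i=\sqrt{\nu_k}\,u_k^\top\tilde m_k\le\sqrt{\nu_k}$ by (10). ∎

The $u_k$ are therefore orthonormal, and (10) gives $u_j^\top m_k=\mathbb1\{j=k\}+O(\theta)$. We will also use the identity $\sum_{i\in I_k}\alpha_it_i=u_k^\top b_k=\beta_k$.

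Let $Q=\kappa(I-\mathbf1\mathbf1^\top/C)$. Its columns $q_k$ are unit vectors with $q_j^\top q_k=-1/(C-1)$ for $j\ne k$, and $\|Q\|_{\rm op}\le\sqrt2$. For a neuron with incoming weight $v\in\mathbb R^p$ and outgoing weight $a\in\mathbb R^C$, define
$$h_k(v)=\sum_{i\in I_k}\alpha_i\sigma(v^\top\tilde x_i),\qquad D(v,a)=\frac{\|v\|^2+\|a\|^2}2-a^\top Qh(v).$$
The next lemma shows that $D\ge0$, and that a neuron with small $D$ is close to one that serves a single class.

**Lemma 2.** *The map $h:\mathbb R^p\to\mathbb R^C$ is 1-Lipschitz. For every $(v,a)$ there is a class $k$ such that, with $c=\|v\|$,*
$$\|v-cu_k\|^2+\|a-cq_k\|^2\le26\,C\,D(v,a).$$

*Proof.* For $J\subseteq I_k$, let $u_J=\sum_{i\in J}\alpha_i\tilde x_i$. Then $h_k(v)=\max_Jv^\top u_J$. Non-negativity of the entries of $\Sigma_k$ gives $u_J^\top(u_k-u_J)\ge0$, which is equivalent to $\|u_J-u_k/2\|\le1/2$. Therefore
$$\|u_J\|\le1,\qquad h_k(v)\le\tfrac12\big(v^\top u_k+\|v\|\big).\tag{11}$$
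It follows that $|h_k(v)-h_k(v')|$ is at most the norm of the projection of $v-v'$ onto $E_k$. These spaces are orthogonal, so $h$ is 1-Lipschitz. In particular, $\|h(v)\|\le c$.

Write $h=h(v)$, and choose $k$ maximizing $h_k$. Since the entries of $h$ are non-negative,
$$\|Qh\|^2=\|h\|^2-\frac1{C-1}\sum_{j\ne l}h_jh_l\le\|h\|^2-\frac1C\sum_{j\ne k}h_j^2\le c^2-\frac{c^2-h_k^2}C.$$
Hence
$$2D=\|a-Qh\|^2+c^2-\|Qh\|^2\ge\|a-Qh\|^2+\frac{c^2-h_k^2}C.$$
This gives $\|a-Qh\|^2\le2D$ and $c(c-h_k)\le c^2-h_k^2\le2CD$.

By (11),
$$\|v-cu_k\|^2=2c(c-v^\top u_k)\le4c(c-h_k)\le8CD.$$
With $e_k$ the $k$th coordinate vector, we also have
$$\|Qh-cq_k\|^2\le2\|h-ce_k\|^2\le4c(c-h_k)\le8CD.$$
Thus $\|a-cq_k\|^2\le(\sqrt{2D}+\sqrt{8CD})^2\le18CD$. ∎

Now take the trained network and put $\tilde V=VA$, so that $\tilde V\tilde x_i=Vx_i$. Let $\tilde v_r$ and $a_r$ be the rows of $\tilde V$ and $W$. Lemma 2 assigns a class $k(r)$ to neuron $r$. Define
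$$c_r=\|\tilde v_r\|,\qquad v_r^\circ=c_ru_{k(r)},\qquad a_r^\circ=c_rq_{k(r)},\qquad M_k=\sum_{r:k(r)=k}c_r^2.$$
Let $V^\circ$ and $W^\circ$ have rows $v_r^\circ$ and $a_r^\circ$. Put $R=T\sqrt{\nu_{\max}}$.

**Lemma 3.** *The matrices $V,\tilde V,V^\circ,W,W^\circ$ have Frobenius norm $O(\sqrt{CR})$. Moreover, $M_k=(1+O(\theta))T\sqrt{\nu_k}$ for all $k$, and*
$$\Delta:=\|V-V^\circ\|_F+\|\tilde V-V^\circ\|_F+\|W-W^\circ\|_F\lesssim\theta\sqrt{\frac R{C\Lambda}}.$$

*Proof.* **Step 1: a comparison network.** Let $G$ be the objective (1) on the reference inputs. Then
$$F_1(V,W)=G(\tilde V,W)+\lambda_1\Pi(\tilde V),\qquad\Pi(U)=\tfrac12\operatorname{tr}\big(U(A^{-2}-I)U^\top\big),$$
and $\|A^{-2}-I\|_{\rm op}\lesssim\varepsilon$.

Let $(V^*,W^*)$ consist of the $C$ neurons $(\sqrt{\beta_k}u_k,\sqrt{\beta_k}q_k)$, padded with zeros. Its logit vector on $\tilde x_i$ is $t_iq_{y_i}$, which has loss $\psi(t_i)$. Thus $G(V^*,W^*)=G^*:=\sum_kG_k(b_k)$. By Lemma 1,
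$$\min F_1\le G^*+\lambda_1\Pi(V^*)\lesssim\lambda_1CR.\tag{12}$$
Assumption 3 now bounds the norms of $V$, $W$ and $\tilde V$. The other two norms equal $\|\tilde V\|_F$. It also follows that
$$\Gamma:=\frac{G(\tilde V,W)-G^*}{\lambda_1}\lesssim CR.$$

**Step 2: the gap $\Gamma$ controls the neurons.** Put $\tau_i=q_{y_i}^\top f(x_i)$. Jensen's inequality over the $C-1$ incorrect classes gives $\ell(f(x_i),y_i)\ge\psi(\tau_i)$.

As in Bach (2010), we use $|\psi'''|\le\kappa\psi''$. It implies $\psi''\ge e^{-\kappa}\psi''(t_i)$ on $[t_i-1,t_i+1]$. Apply Taylor's theorem on this interval and convexity outside it. With Lemma 1 and $e^{-\sqrt2}/4>1/20$, we obtain
$$\psi(\tau_i)\ge\psi(t_i)-\lambda_1\alpha_i(\tau_i-t_i)+\frac{\lambda_1\alpha_i}{20}\min\big\{|\tau_i-t_i|^2,|\tau_i-t_i|\big\}.$$
By the definition of $h$,
$$\sum_{i\in I_k}\alpha_i\tau_i=\sum_rh_k(\tilde v_r)\,(Qa_r)_k.\tag{13}$$
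Sum the previous inequality over $i$, use (13) and $\sum_{i\in I_k}\alpha_it_i=\beta_k$, and add the WD term. The result is
$$\Gamma\ge\sum_rD(\tilde v_r,a_r)+\frac1{20}\sum_i\alpha_i\min\big\{|\tau_i-t_i|^2,|\tau_i-t_i|\big\}.\tag{14}$$
In particular $\Gamma\ge0$, and Lemma 2 gives
$$\|\tilde V-V^\circ\|_F^2+\|W-W^\circ\|_F^2\le26C\Gamma.\tag{15}$$

**Step 3: the gap controls the masses $M_k$.** We have $h(v_r^\circ)=c_re_{k(r)}$. Hence the right side of (13), evaluated at $(V^\circ,W^\circ)$, equals $M_k$. The Lipschitz property of $h$, Cauchy–Schwarz and (15) give
$$\sum_k\Big|\sum_{i\in I_k}\alpha_i\tau_i-M_k\Big|\le\sqrt2\Big(\|\tilde V-V^\circ\|_F\|W\|_F+\|V^\circ\|_F\|W-W^\circ\|_F\Big)\lesssim C\sqrt{R\Gamma}.$$
Next, split the indices according to whether $|\tau_i-t_i|>1$. We have $\sum_i\alpha_i\le CR$ and $\Gamma\lesssim CR$, so (14) gives
$$\sum_i\alpha_i|\tau_i-t_i|\le20\Gamma+\sqrt{20\,\Gamma\,CR}\lesssim\sqrt{CR\Gamma}.$$
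Combining the last two displays,
$$\sum_k|M_k-\beta_k|\lesssim C\sqrt{R\Gamma}.\tag{16}$$

**Step 4: bounding the gap.** Assumption 3 and (12) give
$$\Gamma\le\Pi(V^*)-\Pi(\tilde V)+O(\varepsilon^2CR).$$
By (16),
$$|\Pi(V^*)-\Pi(V^\circ)|=\frac12\Big|\sum_k(\beta_k-M_k)\,u_k^\top(A^{-2}-I)u_k\Big|\lesssim\varepsilon C\sqrt{R\Gamma}.$$
By (15) and the norm bounds, $|\Pi(V^\circ)-\Pi(\tilde V)|\lesssim\varepsilon C\sqrt{R\Gamma}$ as well. Hence $\Gamma\lesssim\varepsilon C\sqrt{R\Gamma}+\varepsilon^2CR$, which implies $\Gamma\lesssim\varepsilon^2C^2R$.

Now use (15), $\|V-\tilde V\|_F\le\varepsilon\|V\|_F$ and $\varepsilon\le\theta/(C^2\sqrt\Lambda)$. They give
$$\Delta\lesssim\varepsilon C^{3/2}\sqrt R\le\theta\sqrt{R/(C\Lambda)}.$$
Likewise, (16) gives $|M_k-\beta_k|\lesssim\theta R/\sqrt\Lambda\le\theta T\sqrt{\nu_k}$. Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* Let $c^{(k)}\in\mathbb R^d$ have entries $c_r\mathbb1\{k(r)=k\}$. These vectors have disjoint supports and squared norms $M_k$, and
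$$\sigma(V^\circ x)=\sum_k\sigma_k(x)\,c^{(k)}.$$
The mean of $\sigma(V^\circ\tilde x_i)$ over $I_k$ is therefore $\mu_k^\circ=(\bar t_k/\beta_k)c^{(k)}$. By Lemmas 1 and 3,
$$\|\mu_k^\circ\|^2=(1+O(\theta))\frac T{\sqrt{\nu_k}},\qquad\text{and so}\qquad\frac{T^2}R\lesssim\|\mu_k^\circ\|^2\lesssim\frac{\sqrt\Lambda\,T^2}R.\tag{17}$$
Furthermore,
$$\|\mu_k-\mu_k^\circ\|^2\le\frac1{N_k}\sum_{i\in I_k}\|(\tilde V-V^\circ)\tilde x_i\|^2\le\frac{\Delta^2\|\Sigma_k\|_{\rm op}}{N_k}\le\frac{\Delta^2\Lambda}{\nu_{\max}}\lesssim\frac{\theta^2T^2}{CR}.\tag{18}$$
Thus $\|\mu_k-\mu_k^\circ\|\lesssim\theta\|\mu_k^\circ\|$. The $\mu_k^\circ$ are orthogonal, so (5) follows.

The $k$th logit of $(V^\circ,W^\circ)$ is $\kappa\big(M_k\sigma_k-C^{-1}\sum_jM_j\sigma_j\big)$. By (9), its envelope distance from $f_k$ is $O(\Delta\sqrt{CR})=O(\theta R)$. Replacing each $M_j$ by $T\sqrt{\nu_j}$ costs another $O(\theta R)$. Dividing by $\kappa T$ gives (6). ∎

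### A.3 Proof of Theorem 2

We have
$$\mu_k^{\circ\top}\sigma(V^\circ x)=\frac{\bar t_kM_k}{\beta_k}\,\sigma_k(x)=(1+O(\theta))\,T\sigma_k(x).$$
By (9), (17), (18) and Lemma 3,
$$\|\mu_k^\top g-T\sigma_k\|_{\rm env}\lesssim\theta T+\|\mu_k-\mu_k^\circ\|\,\|V\|_F+\|\mu_k^\circ\|\,\Delta\lesssim\theta T.\tag{19}$$
This proves the second claim. Averaging over $k$ also gives $\|\mu^\top g\|_{\rm env}\lesssim T$.

For the first claim, we start from the stationarity equation used by Hasegawa & Sato (2024). Write $g_i=g(x_i)$ and $\xi=\max_i\|g_i\|^2/\lambda_2$. Since $\|g_i\|\le\sqrt{M_{y_i}}+\Delta\lesssim\sqrt R$, we have $\xi\lesssim T\sqrt{N_1}/\lambda_2\le\theta$. Let $\pi_{ik}$ be the second-stage softmax probabilities. Then
$$\lambda_2w'_k=\mu_k-\sum_i\frac{\pi_{ik}}{N_{y_i}}g_i,\qquad\sum_i\frac{g_i}{N_{y_i}}=C\mu.\tag{20}$$

Summing over $k$ shows that $\sum_kw'_k=0$. By Jensen's inequality, every softmax denominator is therefore at least $C$. Features are non-negative, so (20) gives $w_k'^\top g_i\le\xi$, and hence $\pi_{ik}\le e^\xi/C$. Substituting this into (20) gives $w_k'^\top g_i\ge-e^\xi\xi$.

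All training logits are thus $O(\theta)$, and $|C\pi_{ik}-1|\lesssim\theta$. By (20),
$$|TS_k(x)-\mu_k^\top g(x)|=\Big|\sum_i\frac{\pi_{ik}-1/C}{N_{y_i}}\,g_i^\top g(x)\Big|\lesssim\theta\,\mu^\top g(x)\qquad\text{for all }x.$$
The right side has envelope norm $O(\theta T)$. Together with (19), this proves the theorem. ∎

### A.4 Proof of Theorem 3

Condition on a training set that satisfies Assumption 2, and on the trained network. The excluded event has probability at most $2\varepsilon\le\theta$.

Put $\delta=\delta_k$ and $L=\sqrt{2\log(C/\theta)}\ge1$. The scores are positively homogeneous, so by (7) we may take $x=\delta m_k+z$. The variables $Z_j=u_j^\top z$ are independent standard normals, and
$$u_j^\top x=\delta\,\mathbb1\{j=k\}+Z_j+O(\theta\delta).\tag{21}$$
By Theorem 2, (8) and a union bound, with probability at least $1-\theta$,
$$\big|S_j(x)-\sigma\big(\delta\,\mathbb1\{j=k\}+Z_j\big)\big|\le K\theta(\delta+L)\qquad\text{for all }j,$$
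where $K$ is an absolute constant. On this event, the prediction is correct whenever
$$\delta+Z_k-2K\theta(\delta+L)>\max\Big\{0,\max_{j\ne k}Z_j\Big\}.$$

For $\theta_0$ small, the left side increases with $\delta$. We may therefore replace $\delta$ by $\delta'=\min(\delta,2L)$ to get a lower bound. The variable $Z_k$ has bounded density and is independent of the right side, so dropping the term $2K\theta(\delta'+L)$ changes the probability by $O(\theta L)$. Dropping the $0$ from the maximum changes it by at most $\Pr(\text{all }Z_j\le0)=2^{-C}$.

What remains is $\mathcal P_C(\delta')$. A union bound gives $\mathcal P_C(2L)\ge1-Ce^{-L^2}\ge1-\theta$, so $\mathcal P_C(\delta')\ge\mathcal P_C(\delta)-\theta$. ∎

### A.5 Proof of Theorem 4

The law of $X$ does not depend on the $\delta_k$. Condition on an $X$ that satisfies Assumption 2, at a cost of at most $2\varepsilon$. Put $L=\sqrt{2\log(C/\varepsilon)}$, and call a ratio $\delta$ *large* if $\delta>2L$. For a large ratio, the accuracy is at most $1\le\mathcal P_C(\delta)+\varepsilon$.

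**Reduction to a Gaussian shift.** Suppose the test class $k$ has ratio $\delta\le2L$, and put $\zeta=(1+\delta^2/p)^{-1/2}$. By (7), $\sqrt p\,x\sim\mathcal N(\zeta\delta m_k,\zeta^2I)$. Its Kullback–Leibler divergence from $\mathcal N(\delta\tilde m_k,I)$ is
$$\frac p2\big(\zeta^2-1-\log\zeta^2\big)+\frac{\delta^2}2\|\zeta m_k-\tilde m_k\|^2\le\frac{\delta^4}{2p}+\frac{\delta^2}2\Big(\varepsilon+\frac\delta{\sqrt p}\Big)^2\lesssim\varepsilon^2L^4,$$
where we used (10) and $p^{-1/2}\le\varepsilon$. By Pinsker's inequality, we may replace $\sqrt p\,x$ by $x'\sim\mathcal N(\delta\tilde m_k,I)$ at a cost of $O(\varepsilon L^2)$. Recall that the $\tilde m_k$ are orthonormal.

**(a)** We use the classical slippage argument (Paulson, 1952). Permute the list uniformly at random. The test class $k$ is then uniform, and its ratio $\delta$ is uniform on the list and independent of $k$.

Condition on $\delta$ not being large, if this event has positive probability. The likelihood ratio of class $k$ against $\mathcal N(0,I)$ is
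$$\mathbb E_\delta\exp\big(\delta\,\tilde m_k^\top x'-\delta^2/2\big).$$
This is the same non-decreasing function of $\tilde m_k^\top x'$ for every $k$. Hence $\arg\max_k\tilde m_k^\top x'$ is a Bayes rule, and its accuracy is $\mathbb E_\delta\mathcal P_C(\delta)$.

After adding the contribution of the large ratios, the learner's accuracy averaged over $X$ and the permutation is at most $\overline{\mathcal P}+O(\varepsilon L^2)$. Some permutation does no better than this average.

**(b)** Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define $z_*$ by $\bar\Phi(z_*)=1/C$. We may assume $z_*\ge2$, since the claim is trivial for bounded $C$. Then $z_*\gtrsim\sqrt{\log C}$.

Shifting the variable of integration shows that $\bar\Phi(t+s)\le e^{-ts}\bar\Phi(t)$ for $t,s\ge0$. Since $\Phi$ is 1-Lipschitz,
$$\mathcal P_C(\delta)=\mathbb E\,\Phi\Big(\delta-\max_{j\ge2}Z_j\Big)\ge\Phi(\delta-z_*)-C\int_0^\infty\bar\Phi(z_*+s)\,ds\ge\Phi(\delta-z_*)-\frac1{z_*}.\tag{22}$$

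Let $\pi_k$ be the probability that the learner outputs $k$ when $x'\sim\mathcal N(0,I)$, so that $\sum_k\pi_k=1$. Define $z_k\in[-\infty,\infty]$ by $\bar\Phi(z_k)=\pi_k$, and put $d_k=\min\{1,\sigma(z_*-z_k)\}$. By the Neyman–Pearson lemma, the accuracy on class $k$ in the shift model is at most
$$\Phi(\delta_k-z_k)\le\Phi(\delta_k-z_*)+d_k.$$
If $d_k>0$, then
$$\pi_k\ge\bar\Phi(z_*-d_k)\ge\frac{e^{(z_*-1)d_k}}C\ge\frac{(z_*-1)d_k}C.$$
Hence $C^{-1}\sum_kd_k\le1/(z_*-1)$. Together with (22) and the bound for large ratios, this gives
$$\mathrm{Acc}\le\overline{\mathcal P}+\frac1{z_*}+\frac1{z_*-1}+O(\varepsilon L^2).\qquad∎$$

### A.6 Proof of Theorem 5 and Corollary 1

*Proof of Theorem 5.* Call the classes in $\mathcal H$ heads and the others tails. Put
$$L=2\sqrt{\log C},\qquad Y_*=(\delta+L)\max_{j\notin\mathcal H}\sqrt{\nu_j}.$$
Take a test input from a tail class $k$. We use only the signs of the logits, so we may again take $x=\delta_km_k+z$. Assumption 2 fails with probability at most $2\varepsilon\le1/C$. Condition on a training set that satisfies it, and on the trained network. With $Z_j=u_j^\top z$, define
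$$Y_j=\sqrt{\nu_j}\,\sigma\big(\delta_k\mathbb1\{j=k\}+Z_j\big),\qquad\bar Y=\frac1C\sum_jY_j.$$
We use three events.

1. By (6), (8) and (21), with probability at least $1-1/C$, every $j$ satisfies
$$\Big|\frac{f_j(x)}{\kappa T}-(Y_j-\bar Y)\Big|\lesssim\theta\sqrt{\nu_{\max}}\,(\delta+L)\le\theta\sqrt\Lambda\,Y_*.$$
For $\theta_0$ small, this error is strictly less than $Y_*$.

2. With probability at least $1-1/C$, all $Z_j\le L$. Then $Y_j\le Y_*$ for every tail $j$.

3. The sum $\sum_{j\in\mathcal H}\sigma(Z_j)$ is $\sqrt H$-Lipschitz and has mean $H/\sqrt{2\pi}$. It is therefore at least $H/10$ with probability at least $1-e^{-H/25}$. The assumption on the $\nu_j$ then gives $\bar Y\ge2Y_*$.

On the intersection of these events, $Y_j-\bar Y\le-Y_*$ for every tail $j$. The numbers $Y_j-\bar Y$ sum to zero over all classes, and $H\le C/2$. Hence some head $j_0$ has $Y_{j_0}-\bar Y\ge Y_*$.

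It follows that all tail logits are negative and that $f_{j_0}>0$. The same signs hold at the unscaled test input. For every tail $j$,
$$\phi_j(\gamma_jf_j)<\phi_j(0)\le\phi_{j_0}(0)<\phi_{j_0}(\gamma_{j_0}f_{j_0}),$$
so the rule predicts a head. Each tail class thus has accuracy at most $3/C+e^{-H/25}$. The heads contribute at most $H/C$ to the balanced accuracy. ∎

*Proof of Corollary 1.* Take $H=\lceil C/\log C\rceil$ and $\delta=2\sqrt{\log C}$. The ratio condition of Theorem 5 then holds whenever $\nu_j/\nu_k\ge\rho_0$. As $C\to\infty$, the bound in Theorem 5 tends to $0$, whereas
$$\mathcal P_C(\delta)\ge1-\Pr\Big(\max_{j\ge2}Z_j\ge\tfrac32\sqrt{\log C}\Big)-\Pr\Big(Z_1\le-\tfrac12\sqrt{\log C}\Big)\ge1-2C^{-1/8}.$$

For (a), let $\mathcal H$ consist of the larger classes. By continuity, we can choose the common correlation $s$ so that the tail classes have $\delta_k=\delta$. The heads then have $\delta_j\ge\delta$. By (7), $s\le\delta/\sqrt p$, so $\nu_k\to N_k$ for every class as $p\to\infty$. Hence the ratio condition holds for large $p$. Multiplicative LA has $\phi_k(0)=0$ for all $k$.

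For (b), let $\mathcal H$ consist of $H$ classes with the largest values of $\phi_k(0)$. Give each class a common correlation, chosen so that $\nu_j=\rho_0$ on $\mathcal H$ and $\nu_k=1$ elsewhere. This is possible because $N_C\ge\rho_0$. Choose the $s_k$ so that all $\delta_k=\delta$.

In both cases $\chi=1$ and $\Lambda\le\lceil2\rho_0\rceil$. Taking $\lambda_1$ small, and then $\lambda_2$ and $p$ large, makes $\theta$ arbitrarily small, uniformly over the choice of $\mathcal H$. Theorems 3 and 5 now give the claims. ∎
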